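# Hardness of Surplus Prediction in Trade Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trade networks of Frongillo and Reid, groups of agents meet at random and trade so as to minimize their total risk. A convex program determines the limit of this process up to cash transfers. We show that the resulting division of the surplus is PSPACE-hard to approximate. This holds for fair trading on every fixed connected network in which no group contains all the agents. The agents have entropic risk measures, the numbers of outcomes and securities are constant, and the payoffs, beliefs and risk affinities are given in binary. Likewise, when two exponential-utility traders face a logarithmic market maker in an incomplete market, it is PSPACE-hard to tell which of them collects 99% of the surplus in expectation. For markets whose data are Laurent polynomials in one parameter, the corresponding question about the limit is undecidable. The proofs show that myopic trading can run a counter machine.

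## 1 Introduction

A theory of exchange should say where the goods end up and who profits along the way. When trade is decentralized, the second question can be much harder than the first, since profits depend on every price paid before equilibrium is reached.

The model of Frongillo and Reid (2014) separates the two questions cleanly. Each agent evaluates a portfolio of securities with a convex risk measure. A network specifies which groups can meet, and at each step a random group makes its most efficient trade and divides the gain. On every connected network the equilibrium is the same up to cash transfers. For smooth risk measures, the expected unrealized surplus after $t$ trades is $O(1/t)$.

The cash transfers decide each agent's final risk, and they are left undetermined. Frongillo and Reid ask how the final risks are distributed and how they depend on the network. They study this experimentally, for entropic agents who divide gains equally. Can their equilibrium theorem be sharpened to give the final risks? Is there at least an efficient approximation, or an asymptotic formula?

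The closest earlier work concerns positions and prices. Hu and Storkey (2014) and Abernethy et al. (2014) describe equilibria of prediction markets, and Frongillo and Reid (2015) develop the convergence analysis. Dudík et al. (2017) give upper and lower bounds on the local rate for traders with exponential-family beliefs. We know of no earlier lower bound for the division of surplus in this model. Hardness results in other market models come from exponentially many outcomes (Chen et al. 2008), from many trading strategies (Aspnes et al. 2001), or from a general computational model of the market (Weinberger 2026).

The idea that an algorithm for an easy problem can be hard to predict comes from work on the simplex method (Adler, Papadimitriou, and Rubinstein 2014; Disser and Skutella 2015; Fearnley and Savani 2015). Related simulations are known for online gradient descent (Chatziafratis, Roughgarden, and Wang 2019) and for learning in games (Andrade, Frongillo, and Piliouras 2023). We also borrow two devices from analog computation: encoding a machine as a piecewise-linear recurrence (Siegelmann and Sontag 1995), and updating two registers in alternate clock phases (Branicky 1995). The difficulty in our setting is that every trade decreases one fixed, smooth, strictly convex function, and we control neither the network nor the order of trades.

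We make three contributions. First, on every connected network in which no group contains everyone, a market of constant size can run a counter machine (Theorem 1). With high probability a single trade then releases almost all the surplus, and the output of the machine decides who takes part in it. Second, on these networks the expected shares under fair trading are PSPACE-hard to approximate from binary data (Theorem 2), and their limiting behavior along explicit families of markets is undecidable (Theorem 3). Third, both conclusions hold for a prediction market with two traders (Corollary 1). Our markets are incomplete and their parameters span exponentially many scales. Section 5 discusses these restrictions.

## 2 Setting

### 2.1 Entropic Agents

Let $\Omega$ be a finite set of outcomes. Besides cash there are $d$ securities, with payoffs $\phi:\Omega\to\mathbb Q^d$ whose values affinely span $\mathbb R^d$. Agent $j\in[N]$ has a rational *belief* $q_j$ with full support on $\Omega$ and a rational *risk affinity* $b_j>0$. Her risk from holding the bundle $r\in\mathbb R^d$ is

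$$\rho_j(r)=b_j\ln\sum_{\omega\in\Omega}q_j(\omega)\,e^{-r\cdot\phi(\omega)/b_j},$$

and each unit of cash lowers it by one. This is the entropic risk measure, and minimizing it is the same as maximizing expected exponential utility. We call the data $(\phi,q,b)$ a *market*.

Everyone starts with nothing. An *allocation* is therefore a tuple $r=(r_1,\dots,r_N)$ with $\sum_j r_j=0$. Its total risk and its surplus are

$$F(r)=\sum_j\rho_j(r_j),\qquad \Phi(r)=F(r)-\min F .$$

The equilibrium problem is easy, by a standard argument.

**Proposition 1.** *The function $F$ has a unique minimizer among allocations. In time polynomial in the bit length of the market and in $\log(1/\gamma)$, one can compute $\Phi(0)$ to within $\gamma$ and find an allocation with surplus at most $\gamma$.*

*Proof.* Each $\rho_j$ is strictly convex. Let $h(r)=\max_\omega r\cdot\phi(\omega)$, and let $q_{\min}$ be the smallest probability in any belief. Then $\rho_j(r)\ge h(-r)-b_j\ln(1/q_{\min})$. Since $h$ is subadditive, $F(r)\le0$ implies

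$$h(r_i)+h(-r_i)\le\sum_j b_j\ln(1/q_{\min})\quad\text{for all } i.$$

The payoffs affinely span $\mathbb R^d$, so Cramer's rule bounds $\|r\|$ by a number of polynomial bit length. The function $F$ is Lipschitz and can be evaluated to any precision in polynomial time, so the ellipsoid method applies (Grötschel, Lovász, and Schrijver 1988). ∎

### 2.2 Trade Dynamics

A *network* is a hypergraph $\mathcal S$ on $[N]$, whose hyperedges we call *groups*, together with a distribution $p$ on $\mathcal S$ with smallest probability $p_{\min}>0$. Start from $r^0=0$. At step $t$ a group $S_t$ is drawn independently from $p$, and $r^t$ minimizes $F$ among allocations that agree with $r^{t-1}$ outside $S_t$. The *gain* of this trade is $F(r^{t-1})-F(r^t)$.

Cash payments divide each gain into nonnegative parts among the members of $S_t$. The dynamic is *fair* if the parts are equal. The payments have no effect on the sequence $r^t$.

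**Definition 1.** When $\Phi(0)>0$, the *share* of an agent is the sum of her parts over all trades, divided by $\Phi(0)$.

Her final risk is thus $-\Phi(0)$ times her share. Our construction needs only one feature of the network.

**Definition 2.** A *fork* consists of a nonempty set $C$ of agents and two further agents, labeled $1$ and $2$, such that $C\cup\{1\}$ and $C\cup\{2\}$ each lie in some group but $C\cup\{1,2\}$ lies in none. A trade by a group containing $C\cup\{i\}$ is an *$i$-trade*.

For $i\in\{1,2\}$ write $\bar\imath=3-i$. Agent $\bar\imath$ never takes part in an $i$-trade. When the groups are the edges of a graph, any two agents with a common neighbor give a fork.

**Lemma 1.** *Every connected network in which no group contains all the agents has a fork.*

*Proof.* Let $S$ be an inclusion-maximal group. By connectedness, some group meets $S$ and contains an agent outside $S$; label her $2$. Let $C$ be a maximal subset of $S$ such that $C\cup\{2\}$ lies in a group. Then $C\neq\emptyset$, and $C\ne S$ by the maximality of $S$. Label any agent of $S\setminus C$ as $1$. ∎

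## 3 Computation via Coordinate Descent

Trade dynamics are a form of block coordinate descent, so we first make coordinate descent compute. The plan has four steps.

1. Write a counter machine as a piecewise-linear recurrence.
2. Build a sum of exponentials and linear terms in two blocks of variables, so that minimizing over one block advances the state stored in the other.
3. Add a large prize that stays locked until the machine halts.
4. Find entropic agents for whom $i$-trades minimize over block $i$.

### 3.1 Counter machines

A counter machine has finitely many counters and program locations. At an *add* location $l$, it adds a vector $\Delta_l$ to the counters and moves to $\mathrm{next}(l)$. At a *test* location $l$, it moves to $\mathrm{zero}(l)$ or $\mathrm{pos}(l)$ according to whether a counter $c_l$ is zero. Counters start at zero, and programs never make them negative.

The first instruction adds $0$ and the second adds the input vector $w$. All other entries of the $\Delta_l$ lie in $\{-1,0,1\}$. There are two halting locations, numbered $1$ and $2$, which add $0$ and loop.

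We describe the state by a vector $\sigma\in\mathbb Z^n$. Its coordinates are the counters, one *bit* for each location, and two further bits $l',l''$ for each test location $l$. Define a matrix $W$ by

$$
\begin{aligned}
(W\sigma)(l')&=\sigma(l),\qquad (W\sigma)(l'')=\sigma(l)-\sigma(c_l),\\
(W\sigma)(j)&=\sum_{\mathrm{next}(l)=j}\sigma(l)+\sum_{\mathrm{zero}(l)=j}\sigma(l'')+\sum_{\mathrm{pos}(l)=j}\big(\sigma(l')-\sigma(l'')\big),\\
(W\sigma)(c)&=\sigma(c)+\sum_{\text{add }l}\Delta_l(c)\,\sigma(l),
\end{aligned}
$$

where $j$ is a location and $c$ is a counter. Let $\sigma^0$ be the indicator of the first location, and put $\sigma^{k+1}=\max(W\sigma^k,0)$ coordinatewise. This recurrence performs each addition in one step and each test in two. We use the following properties.

- For a bit $j$, the integer $(W\sigma^k)(j)$ is at most $1$. The entries of row $j$ do not depend on $w$.
- For a counter $j$, we have $\sigma^{k+1}(j)=(W\sigma^k)(j)$. Row $j$ has a $1$ on the diagonal, and its other nonzero entries are in bit columns. Also $\sigma^0(j)=\sigma^1(j)=0$.

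The run has *output $i$ and time $T$* if $T$ is the first $k$ with $\sigma^k(i)=1$. From then on the state is constant. The other halting bit is zero throughout.

For the rest of this section and in the appendices, fix the network and the machine. Let $M$ be an integer that bounds all counters during the run, and hence all entries of $W$. We assume that $M$ exceeds a large constant $M_0$. This constant, and those implicit in $O(\cdot)$, depend only on the network and the machine.

### 3.2 A convex function that computes

Set

$$\theta=\ln M,\quad \varepsilon=M^{-20},\quad U=M^{24},\quad P=M^{26},\quad \delta=M^{-50}.$$

A vector $x\in\mathbb R^n$ will represent $\sigma^k$ when $x\approx\theta\sigma^k$. Its *bit error* and *counter error* at $k$ are the maxima of $|x(j)-\theta\sigma^k(j)|$ over bits and over counters. Define

$$G(x,x')=\sum_{\text{bits }j}\Big[\cosh x(j)+M^{-6}e^{12(Wx')(j)}\cosh\big(x(j)-\theta\big)\Big]+\sum_{\text{counters }j}\cosh\frac{x(j)-(Wx')(j)}{M}.$$

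If $x'$ represents $\sigma^k$, the minimizer of $G(\cdot,x')$ represents $\sigma^{k+1}$. Indeed, each bit is pulled toward $0$ with weight $1$ and toward $\theta$ with a weight that is either very large or very small.

Next let $R_V(y)=V(e^{y/V}-1)-2y$ and $c_0=2\ln2-1$. Elementary calculus gives

$$R_V(y)\ge -y,\qquad R_V(y)\ge|y|-2V,\qquad \min R_V=R_V(V\ln2)=-c_0V. \tag{1}$$

Our function has variables $z=(z_1,z_2)$. The block $z_i=(x_i,s_i,a_i,v_i)$ consists of a register $x_i\in\mathbb R^n$ and three scalars: a *clock* $s_i$, a *bolt* $a_i$, and a *claim* $v_i$. Let

$$
\begin{aligned}
H(z)={}&R_U(s_1+s_2)+R_P(v_1+v_2)+\sum_{i=1,2}\Big[\varepsilon e^{s_i-s_{\bar\imath}}G(x_i,x_{\bar\imath})+e^{v_i-a_{\bar\imath}}\\
&+\varepsilon\cosh\Big(\frac{a_i}{P}+\theta-2x_{\bar\imath}(\bar\imath)\Big)+\varepsilon\sum_{\text{counters }j}\cosh\frac{x_i(j)}{M}\Big].
\end{aligned}
$$

The term $R_U$ rewards each block for moving its clock ahead of the other clock. When block $i$ does so, the weight of $G(x_i,x_{\bar\imath})$ rises and the weight of $G(x_{\bar\imath},x_i)$ becomes negligible. Information therefore flows in only one direction at each step.

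The term $R_P$ is the prize. Block $i$ cannot collect it while the wall $e^{v_i-a_{\bar\imath}}$ holds its claim near the other block's bolt. That bolt is drawn back when halting bit $i$ turns on. The last term only keeps sublevel sets bounded.

The starting point $z^0$ has $x_1=x_2=\theta\sigma^0$ and all other coordinates zero. Thus $H(z^0)=2+o(1)\le3$. Expanding the hyperbolic cosines gives

$$H(z)=E(z)-\ell\cdot z-U-P,\qquad E(z^0+\xi)=\sum_l\beta_l\,e^{\alpha_l\cdot\xi}, \tag{2}$$

where $\ell\cdot z=2(s_1+s_2+v_1+v_2)$ and the sum has a constant number of terms. Each $\beta_l$ is a positive rational constant times an integer power of $M$; here we use $\sigma^0(j)=\sigma^1(j)=0$ for counters. The entries of each $\alpha_l$ are $O(1)$ and are polynomials in $w$ and $1/M$.

**Lemma 2.** *We have $H\ge-c_0(U+P)$. If $H(z)\le4$, then $\|z\|_\infty\le M^{27}$.*

*Proof.* The first claim follows from (1), since the other terms are positive. If $H(z)\le4$, every term of $H$ is therefore at most $P$. By (1), $|s_1+s_2|$ and $|v_1+v_2|$ are at most $3P$.

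Since $G\ge1$, we get $|s_1-s_2|\le\ln(P/\varepsilon)$, and then $G(x_i,x_{\bar\imath})\le(P/\varepsilon)^2$. Hence the bit coordinates are $O(\theta)$. The last two terms of $H$ show that the bolts are $O(P\theta)$ and the counter coordinates are $O(M\theta)$. Finally, $-3P-v_{\bar\imath}\le v_i\le a_{\bar\imath}+\ln P$. ∎

**Definition 3.** A point $z$ is a *reply in block $i$* if $H(z)\le H(\tilde z)+\delta$ whenever $\tilde z_{\bar\imath}=z_{\bar\imath}$.

The next lemma makes the description above precise. Its proof is in Appendix A.

**Lemma 3.** *Let $z$ be a reply in block $i$, and write $z_i=(x,s,a,v)$ and $z_{\bar\imath}=(x',s',a',v')$. Suppose that $|s'|,|a'|,|v'|\le M^2$, and that at $k$ the register $x'$ has bit error at most $2M^{-4}$ and counter error at most $h\le1/M$. Then:*

*(a) At $k+1$, the register $x$ has bit error $O(M^{-5})$ and counter error at most $h+O(M^{-3})$. Also $|s-s'|=O(\theta)$.*

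*(b) $|v-a'|\le2$.*

*(c) If $\sigma^k(\bar\imath)=0$, then $|a-v'|=O(\theta)$. If $\sigma^k(\bar\imath)=1$, then $a\ge2P$.*

### 3.3 Application to trade dynamics

To turn $H$ into a market, we give the exponentials in (2) to one agent of $C$, and the linear term to agents $1$ and $2$. We also make every agent extremely averse to all bundles outside a chosen subspace. The subspaces are arranged so that block $i$ can move appreciably only when all of $C\cup\{i\}$ is present. Appendix B gives the construction and proves the following.

**Lemma 4.** *Given a fork, there are a market, a number $\eta>0$, and an affine map $r\mapsto z(r)$ with $z(0)=z^0$, such that for every sequence of groups the points $z^t=z(r^t)$ satisfy:*

*(i) If trade $t$ is an $i$-trade, then $z^t$ is a reply in block $i$. Its gain is at least $\eta\,(H(z^{t-1})-H(\tilde z)-\delta)$ for every $\tilde z$ with $\tilde z_{\bar\imath}=z^{t-1}_{\bar\imath}$.*

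*(ii) If trade $t$ is not an $i$-trade, then $\|z_i^t-z_i^{t-1}\|_\infty\le\delta$.*

*(iii) $\Phi(0)\le\eta\,(H(z^0)-\min H+\delta)$.*

*The numbers $d$ and $|\Omega|$ are constants. All payoffs, beliefs and risk affinities are fixed polynomials in $w$, $M$ and $1/M$ with rational coefficients.*

We can now prove the simulation theorem.

**Theorem 1.** *Fix a network with a fork and a counter machine. Suppose that the run on input $w$ has output $i$ and time $T$, and that its counters are bounded by an integer $M\ge M_0$. In the market of Lemma 4, with probability at least*

$$1-\frac{T+2}{p_{\min}M},$$

*one of the first $M$ trades is an $i$-trade whose gain is positive and at least $(1-1/M)\,\Phi(0)$.*

*Proof.* By symmetry, assume that the output is $1$. We first record which state each register should hold. Put $k_1(0)=k_2(0)=0$. At an $i$-trade set $k_i(t)=k_{\bar\imath}(t-1)+1$, and at any other trade leave $k_i$ unchanged. The two indices always differ by at most one, so both are nondecreasing. Let $t^*$ be the first $1$-trade with $k_2(t^*-1)>T$.

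We claim that the following hold for all $t<t^*$ with $t\le M$.

1. At $k_i(t)$, the register $x_i^t$ has bit error at most $M^{-4}$ and counter error at most $tM^{-2}$, for $i=1,2$.
2. The numbers $s_1^t,s_2^t,v_1^t,v_2^t,a_1^t$ are at most $tM$ in absolute value.
3. If $k_2(t)\le T$, then $|a_2^t|\le tM$. Otherwise $a_2^t\ge P$.

We use induction on $t$ and check the assertions about block $i$. If no $i$-trade has occurred, then $z_i^t$ is within $t\delta$ of $z_i^0$ by Lemma 4(ii), which suffices.

Otherwise, let $u\le t$ be the last $i$-trade. Block $\bar\imath$ moves by at most $\delta$ in that trade. If $i=1$, then $k_2(u-1)\le T$ because $u<t^*$. In either case, the claim at time $u-1$ gives the hypotheses of Lemma 3 for the reply $z^u$, with $k=k_{\bar\imath}(u-1)$.

Thus $x_i^u$ has bit error $O(M^{-5})$ and counter error at most $(u-1)M^{-2}+O(M^{-3})$ at $k_i(u)$. The three scalars of $z_i^u$ are at most $(u-1)M+O(\theta)$ in absolute value, except that $a_i^u\ge2P$ when $\sigma^k(\bar\imath)=1$. This exception occurs exactly when $i=2$ and $k_2(u)>T$. Between times $u$ and $t$, block $i$ moves by at most $M\delta$. The claim follows.

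Now suppose that $t^*\le M$. At $z=z^{t^*-1}$ we have $|v_1|,|v_2|\le M^2$ and $a_2\ge P$. Obtain $\tilde z$ by replacing $v_1$ with $P\ln2-v_2$. By (1),

$$H(z)-H(\tilde z)\ge-2M^2+c_0P-e^{P\ln2+M^2-P}\ge c_0P-2M^2-1 .$$

By Lemma 4(i), trade $t^*$ gains at least $\eta(c_0P-2M^2-2)$. By Lemmas 2 and 4(iii), $\Phi(0)\le\eta(c_0P+c_0U+4)$. The ratio of these bounds is $1-O(M^{-2})\ge1-1/M$.

It remains to bound $t^*$. Wait successively for $T+2$ trades of alternating types, chosen so that the last is a $1$-trade. After the $j$th of them, the index just updated is at least $j$. So $t^*$ comes no later than the last one. Each wait has mean at most $1/p_{\min}$, and Markov's inequality gives $\Pr[t^*>M]\le(T+2)/(p_{\min}M)$. ∎

By Lemma 1, the theorem covers every connected network in which no group contains everyone. On the remaining connected networks its conclusion must fail for large $M$. There, with probability at least $p_{\min}$, the first trade involves all the agents and releases the whole surplus.

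## 4 Hardness of the Shares

Fix a network with a fork. Fix also a rule for dividing gains that gives agent $1$ at least a fraction $\lambda>0$ of the gain of every $1$-trade. For a fair dynamic we may take $\lambda=1/\max_{S\in\mathcal S}|S|$. This includes the fair edge and node dynamics in the experiments of Frongillo and Reid, whenever no group contains everyone.

Put $\gamma_M=1/M+(T+2)/(p_{\min}M)$. Gains are nonnegative and sum to at most $\Phi(0)$, and agent $1$ receives nothing from a $2$-trade. Theorem 1 therefore gives

$$\mathbb E[\text{share of agent }1]\ \begin{cases}\ge\lambda-\gamma_M&\text{if the output is }1,\\ \le\gamma_M&\text{if the output is }2.\end{cases} \tag{3}$$

We use two classical facts (Minsky 1967; Fischer, Meyer, and Rosenberg 1968). A Turing machine using space $S$ can be simulated by a fixed counter machine with counters bounded by $2^{O(S)}$, using $2^{O(S)}$ instructions per step; the two halves of the tape are stored as integers. Also, there is a fixed counter machine whose halting on a given input is undecidable.

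**Theorem 2.** *For such a network and rule, there are constants $d$ and $|\Omega|$ such that, for every fixed $\gamma\in(0,\lambda/2)$, the following problem is PSPACE-hard. Given in binary a market with $d$ securities and $|\Omega|$ outcomes, decide whether the expected share of agent $1$ is at least $\lambda-\gamma$ or at most $\gamma$.*

*Proof.* Take a counter machine that decides a PSPACE-complete language, with output $1$ for acceptance and $2$ for rejection. On words of length $m$, its counters and its time are at most $2^{Q(m)}$ for a polynomial $Q$. Let $M$ be a large enough constant multiple of $2^{Q(m)}$ that $M\ge M_0$ and $\gamma_M\le\gamma$. The data of the market are fixed polynomials in $w$, $M$ and $1/M$, so they can be computed in time polynomial in $m$. Now apply (3). ∎

Together with Proposition 1, this locates the difficulty in the cash transfers. Unless P = PSPACE, the qualification "up to cash transfers" in the equilibrium theorem of Frongillo and Reid (2014, Theorem 3) cannot be removed by any description of the expected final risks that can be evaluated in polynomial time.

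One might still hope for asymptotic formulas, such as those Dudík et al. (2017) derive for prices as liquidity tends to zero. The next result rules out a general method of this kind for the shares, with no complexity assumption. A *family* is a list of Laurent polynomials in $m$, with rational coefficients, that defines a market for every large integer $m$.

**Theorem 3.** *For such a network and rule, there are constants $d$ and $|\Omega|$ such that no algorithm, given a family of markets of this size, distinguishes the following cases as $m\to\infty$: the expected share of agent $1$ has lower limit at least $\lambda$, or it tends to $0$.*

*Proof.* Take a machine with an undecidable halting problem. Build a second machine which, on input $(w,m)$, runs the first on $w$ for $m$ instructions. It outputs $1$ if that run has halted and $2$ otherwise. For fixed $w$, its time and counters are $O(m)$. With $M=m^2$, Lemma 4 gives a family computable from $w$, and $\gamma_M\to0$. By (3), the first case holds if the first machine halts on $w$, and the second holds if it does not. ∎

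## 5 Application to Prediction Markets

A cost-function prediction market is a trade dynamic on a star. The market maker sits at the center and keeps her risk constant, so each trader takes the whole gain of her own trade. An entropic market maker with affinity $1$ and belief $q$ has cost function

$$r\mapsto\ln\sum_\omega q(\omega)\,e^{r\cdot\phi(\omega)} .$$

This is the logarithmic market scoring rule (Hanson 2003) with prior $q$, restricted to the securities $\phi$.

**Corollary 1.** *Consider two exponential-utility traders who arrive at random and trade myopically with such a market maker. For some fixed numbers of securities and outcomes, it is PSPACE-hard to decide, from the binary data of the market, which trader has expected share at least $0.99$, given that one of them does. For families of such markets, it is undecidable which trader's expected share tends to $1$, given that one of them does.*

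*Proof.* The two traders form a fork, with the market maker as the only member of $C$. The construction gives her affinity $1$. Apply Theorems 2 and 3 with $\lambda=1$, noting that (3) also holds with the traders exchanged. ∎

**Remarks.** The construction needs beliefs that do not come from one exponential family with statistic $\phi$. If $q_j(\omega)\propto q(\omega)e^{\vartheta_j\cdot\phi(\omega)}$ for all $j$, then a trade simply replaces the vectors $\vartheta_j-r_j/b_j$ of its participants by their $b$-weighted average. This is the setting of Abernethy et al. (2014) and Dudík et al. (2017), and it includes all complete markets. We claim no hardness there.

The wide range of scales is also used in an essential way. The bound $\mathbb E\,\Phi(r^t)\le2\mathcal R^2/t$ of Frongillo and Reid, in which $\mathcal R$ measures the initial sublevel set, shows that the first $200\mathcal R^2/\Phi(0)$ trades determine every expected share to within $0.01$. A long computation therefore requires this ratio to be large.

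Exact optimization, on the other hand, is not needed. Appendix B uses only that each trade does not increase $F$ and comes within $\eta\delta/2$ of the best value available to its group. The results thus survive errors of this size, which corresponds to $O(\log M)$ bits of accuracy.

## 6 Conclusions

For entropic agents, the equilibrium of a trade network solves an easy convex program. The division of surplus under fair trading is nevertheless PSPACE-hard to predict on every connected network that never brings all its agents together, even for markets of constant size. An efficient general method for predicting final risks must therefore restrict the agents as well as the network.

Several questions remain. We have not tried to minimize the number of securities, and we do not know whether two or three suffice. We have not shown that the prediction problem lies in PSPACE, since rounding errors could grow over exponentially many trades. It would also be interesting to know whether the shares can be approximated efficiently in complete markets.

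## References

Abernethy, J.; Kutty, S.; Lahaie, S.; and Sami, R. 2014. Information aggregation in exponential family markets. In *EC*.

Adler, I.; Papadimitriou, C.; and Rubinstein, A. 2014. On simplex pivoting rules and complexity theory. In *IPCO*.

Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2023. No-regret learning in games is Turing complete. In *EC*. arXiv:2202.11871.

Aspnes, J.; Fischer, D. F.; Fischer, M. J.; Kao, M.-Y.; and Kumar, A. 2001. Towards understanding the predictability of stock markets from the perspective of computational complexity. In *SODA*.

Branicky, M. S. 1995. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138.

Chatziafratis, V.; Roughgarden, T.; and Wang, J. R. 2019. On the computational power of online gradient descent. In *COLT*.

Chen, Y.; Fortnow, L.; Lambert, N.; Pennock, D. M.; and Wortman, J. 2008. Complexity of combinatorial market makers. In *EC*.

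Disser, Y., and Skutella, M. 2015. The simplex algorithm is NP-mighty. In *SODA*.

Dudík, M.; Lahaie, S.; Rogers, R.; and Wortman Vaughan, J. 2017. A decomposition of forecast error in prediction markets. In *NIPS*. arXiv:1702.07810.

Fearnley, J., and Savani, R. 2015. The complexity of the simplex method. In *STOC*.

Fischer, P. C.; Meyer, A. R.; and Rosenberg, A. L. 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.

Frongillo, R. M., and Reid, M. D. 2014. Risk dynamics in trade networks. arXiv:1410.0413.

Frongillo, R. M., and Reid, M. D. 2015. Convergence analysis of prediction markets via randomized subspace descent. In *NIPS*.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hanson, R. 2003. Combinatorial information market design. *Information Systems Frontiers* 5.

Hu, J., and Storkey, A. 2014. Multi-period trading prediction markets with connections to machine learning. In *ICML*.

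Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Siegelmann, H. T., and Sontag, E. D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

Weinberger, E. D. 2026. Pragmatic information, computation, and the efficient market hypothesis. arXiv:2608.28803.

## A Proof of Lemma 3

**Part (a).** Let $x^*$ minimize the separable function $G(\cdot,x')$, and put $G^*=G(x^*,x')\ge1$.

For a bit $j$ we have $(Wx')(j)=\theta(W\sigma^k)(j)+O(1/M)$. So the weight $A=M^{-6}e^{12(Wx')(j)}$ lies in $[M^6/2,\,2M^6]$ if $\sigma^{k+1}(j)=1$, and is at most $2M^{-6}$ otherwise. The coordinate $y=x^*(j)$ lies in $(0,\theta)$ and solves $\sinh y=A\sinh(\theta-y)$. Since $\sinh\theta\le M/2$, this gives

$$y\le AM/2,\qquad \theta-y\le M/(2A).$$

Thus $x^*$ has bit error at most $M^{-5}$ at $k+1$. For a counter $j$ we have $x^*(j)=(Wx')(j)$, so the counter error is at most $h+O(M\cdot M^{-4})$.

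These estimates also show that $G^*$ and $G(x',x^*)$ are $O(M^7)$. In both, every bit weight is at most $2M^6$. Every hyperbolic cosine has argument at most $\theta+1$ in absolute value, because all counter values of the run lie in $[0,M]$.

Put $\tau=s-s'$. The terms of $H$ that involve $x$ or $s$ sum to

$$-2s'+\big[\varepsilon e^\tau G(x,x')-\tau\big]+Y(x,\tau),$$

where

$$Y=\big[R_U(s+s')+s+s'\big]+\varepsilon e^{-\tau}G(x',x)+\varepsilon\cosh\Big(\frac{a'}P+\theta-2x(i)\Big)+\varepsilon\sum_{\text{counters }j}\cosh\frac{x(j)}M .$$

By (1), $Y\ge0$ everywhere. Let $\tau^*=-\ln(\varepsilon G^*)=O(\theta)$. At $(x^*,\tau^*)$, the four terms of $Y$ are $O(M^4/U)$, $O(\varepsilon^2M^{14})$, $O(\varepsilon M)$ and $O(\varepsilon M)$. Hence $Y(x^*,\tau^*)=O(M^{-19})$.

Compare the reply with the point that has $(x^*,\tau^*)$ in place of $(x,\tau)$. With $g=G(x,x')/G^*\ge1$ and $\psi=\tau-\tau^*$, we obtain

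$$g\,e^{\psi}-\psi\le1+O(M^{-19}).$$

The left side is at least $e^\psi-\psi$, so $|\psi|\le1$ and $\tau=O(\theta)$. It is also at least $1+\ln g$, so

$$G(x,x')-G^*=O(M^{-19})\,G^*=O(M^{-12}).$$

Since $G(\cdot,x')$ is $M^{-2}$-strongly convex, $\|x-x^*\|=O(M^{-5})$. This proves (a).

For the other two parts we use a consequence of the tangent inequality. If $f$ is convex, $f(y)\le f(y_0)+\delta$, and $f'(y_0)\le-\mu<0$, then $y\ge y_0-\delta/\mu$. Symmetrically, $f'(y_0)\ge\mu>0$ gives $y\le y_0+\delta/\mu$.

**Part (b).** The terms involving $v$ are $f(v)=R_P(v+v')+e^{v-a'}$. At $v=a'\pm1$ the first term has derivative $-1+o(1)$. So $f'(a'-1)\le-1/2$ and $f'(a'+1)\ge1/2$, which gives $|v-a'|\le1+2\delta$.

**Part (c).** The terms involving $a$ are

$$f(a)=\varepsilon\cosh\big(a/P+\theta-2x'(\bar\imath)\big)+e^{v'-a}.$$

Suppose that $\sigma^k(\bar\imath)=0$. For $|a|\le2M^2$, the first term has derivative $(\tfrac12+o(1))M^{-45}$. Hence $f'(v')\le-1/2$ and $f'(v'+46\theta)\ge M^{-46}$, so $v'-1\le a\le v'+46\theta+1$.

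Suppose instead that $\sigma^k(\bar\imath)=1$. At $a=3P$ the argument of the hyperbolic cosine is $3-\theta+o(1)\le-1$. Hence $f'(3P)\le-\varepsilon/P=-M^{-46}$, so $a\ge3P-1$. ∎

## B Proof of Lemma 4

**Securities.** Let $D=2n+6$ be the dimension of $z$. There is one copy of $\mathbb R^D$ for each agent in $C$, so $d=D|C|$. For a bundle $r\in\mathbb R^d$ and $j\in C$, let $r[j]$ be its part in copy $j$. Choose one agent $o\in C$ and define

$$z(r)=z^0-r_o[o].$$

Give each agent a subspace $V_j\subseteq\mathbb R^d$ as follows.

- For $j\in C$, it consists of the bundles supported in copy $j$.
- For $i\in\{1,2\}$, it consists of the bundles that are the same in every copy and vanish outside block $i$.
- For any other agent, it is $\{0\}$.

For an allocation $r$, let $\operatorname{err}(r)=\big(\sum_j\operatorname{dist}(r_j,V_j)^2\big)^{1/2}$.

For $\xi\in\mathbb R^D$, define the allocation $\Gamma\xi$ as follows. Agent $i\in\{1,2\}$ holds block $i$ of $\xi$ in every copy, each $j\in C$ holds $-\xi$ in copy $j$, and nobody holds anything else. These are exactly the allocations with $\operatorname{err}=0$, and $z(r+\Gamma\xi)=z(r)+\xi$. The linear map $r\mapsto r-\Gamma(z(r)-z^0)$ therefore vanishes on the kernel of the seminorm $\operatorname{err}$. Neither the map nor the seminorm depends on $w$ or $M$, so

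$$\|r-\Gamma(z(r)-z^0)\|_\infty=O(\operatorname{err}(r)). \tag{4}$$

**Outcomes and beliefs.** Let $J$, $B$, $1/\zeta$ and $1/\eta$ be fixed integer powers of $M$, chosen in this order, each large enough for the estimates below. Put $b_o=1$, and $b_j=B$ for $j\ne o$.

There is a null outcome with payoff vector $0$. Each other outcome has an owner and a weight, as in the table. Here $\ell_i$ is $\ell$ with block $\bar\imath$ set to zero.

| Owner | Payoff vector | Weight |
|---|---|---|
| each agent $j$ | $\kappa/B$ and $-\kappa/B$, for each row $\kappa$ of the orthogonal projection onto $V_j^\perp$ | $Jb_jB^2$ each |
| agent $i\in\{1,2\}$ | $\ell_i/B$, placed in copy $o$ | $B$ |
| agent $o$ | $\alpha_l$, placed in copy $o$, for each term of (2) | $\beta_l$ |

For a non-null outcome $\omega$, let $\nu_j(\omega)$ be its weight if $j$ owns it, and $\zeta$ otherwise. Set $q_j(\omega)=\eta\,\nu_j(\omega)$, and put the remaining probability on the null outcome.

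Let $Z=\max_jb_j\sum_\omega\nu_j(\omega)\ge1$. This does not depend on $\eta$, and we require $4N^3Z^2\eta\le\delta/8$. In particular, the beliefs are distributions with full support. The payoffs affinely span $\mathbb R^d$, because they include $0$ and $V_1\cap V_2=\{0\}$. The size of the market and the form of its data are as stated in the lemma.

**Removing the logarithms.** We have $\rho_j=b_j\ln(1+\eta f_j/b_j)$, where

$$f_j(r_j)=b_j\sum_{\omega\text{ non-null}}\nu_j(\omega)\big(e^{-r_j\cdot\phi(\omega)/b_j}-1\big)\ge-Z .$$

Let $f=\sum_jf_j$. Since $\ln(1+y)\le y$, we have $F/\eta\le f$ everywhere.

Also $\rho_j\ge-2\eta Z$ for all $j$. So if $F(r)\le0$, then $|\rho_j|\le2N\eta Z\le1$, and

$$f_j=\frac{b_j}{\eta}\big(e^{\rho_j/b_j}-1\big)\le\frac{\rho_j+\rho_j^2}{\eta}\le\frac{\rho_j}\eta+\frac{\delta}{8N}.$$

Thus $F(r)/\eta\ge f(r)-\delta/8$ whenever $F(r)\le0$.

**The contributions to $f$.** There are four kinds.

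1. The outcomes in the first row of the table contribute to their owners a total of
$$K(r)=\sum_j\sum_\kappa Jb_j^2B^2\Big(2\cosh\frac{\kappa\cdot r_j}{b_jB}-2\Big)\ge J\operatorname{err}(r)^2 .$$
Since each $\kappa$ is orthogonal to its owner's subspace, $K(r+\Gamma\xi)=K(r)$.
2. The second row contributes $B^2(e^{-y/B^2}-1)$ to agent $i$, where $y=\ell_i\cdot r_i[o]$. This is at least $-y$, and it is at most $-y+y^2/B^2$ when $|y|\le B^2$.
3. The third row contributes exactly $E(z(r))-E(z^0)$ to agent $o$.
4. An outcome that $j$ does not own contributes at least $-\zeta B$ to $f_j$. If $\|r\|_\infty\le M^{28}$, it contributes at most $2\zeta B$. Indeed, either $b_j=B$ or the payoffs of the outcome are $O(1/B)$, so the exponent is $O(M^{28}/B)\le1$.

Define

$$\widehat F(r)=E(z(r))-E(z^0)-\sum_{i=1,2}\ell_i\cdot r_i[o]+K(r).$$

For $B$ and then $1/\zeta$ large enough, the estimates above give

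$$F(r)/\eta\ge\widehat F(r)-\delta/4\quad\text{if }F(r)\le0, \tag{5}$$

$$F(r)/\eta\le\widehat F(r)+\delta/4\quad\text{if }\|r\|_\infty\le M^{28}. \tag{6}$$

By (2), we also have the exact identity

$$\widehat F(r+\Gamma\xi)-\widehat F(r)=H(z(r)+\xi)-H(z(r)). \tag{7}$$

**The sublevel set.** Let $r$ be any allocation with $F(r)\le0$. This includes every $r^t$ and the minimizer of $F$. By (4),

$$\sum_{i=1,2}\ell_i\cdot r_i[o]=\ell\cdot(z(r)-z^0)+O(\operatorname{err}(r)).$$

For $J$ large, the error term is at most $\frac J2\operatorname{err}(r)^2+\delta/4$. So (5) yields

$$0\ge F(r)/\eta\ge H(z(r))-H(z^0)+\tfrac J2\operatorname{err}(r)^2-\delta/2 . \tag{8}$$

At the minimizer of $F$, this proves (iii). In general, (8) shows that $H(z(r))\le4$ and, by Lemma 2, that $\operatorname{err}(r)^2=O(P/J)$. For $J$ large, (4) then gives

$$\|r-\Gamma(z(r)-z^0)\|_\infty\le\delta/2. \tag{9}$$

**Part (ii).** Some agent $j\in C\cup\{i\}$ is absent from the trade, so $r_j^t=r_j^{t-1}$. Her bundle in $\Gamma\xi$ contains block $i$ of $\xi$, up to sign. Applying (9) at times $t-1$ and $t$ gives (ii).

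**Part (i).** Let $r$ be either $r^{t-1}$ or $r^t$. Let $\tilde z$ minimize $H$ among the points that agree with $z(r)$ in block $\bar\imath$. By Lemma 2, this minimizer exists and $\|\tilde z\|_\infty\le M^{27}$.

Put $\tilde r=r+\Gamma(\tilde z-z(r))$. By (9), $\|\tilde r\|_\infty\le M^{28}$. The allocation $\tilde r$ differs from $r$ only on $C\cup\{i\}\subseteq S_t$, so it is available to the group. Using (5), (6) and (7),

$$F(r^t)\le F(\tilde r)\le F(r)+\eta\big(H(\tilde z)-H(z(r))+\delta/2\big).$$

With $r=r^t$, this says that $z^t$ is a reply in block $i$. With $r=r^{t-1}$, it gives the bound on the gain. Both conclusions still hold if the first inequality is weakened by $\eta\delta/2$. ∎
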